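# Telescoping Minima: A Short Unified Analysis of First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas and Orecchia derived the convergence rates of seven first-order methods from an approximate duality gap. We obtain these rates, with the same constants, by telescoping the minimum values of the functions that the methods already minimize. One inequality with a two-line proof covers dual averaging, composite dual averaging, mirror prox, gradient descent, and the accelerated methods for smooth and for strongly convex objectives. Each then requires a single one-step estimate, and Frank-Wolfe requires only that estimate. No convex conjugates, Bregman identities, or discretization errors appear. The continuous-time bounds follow by a limit. Three of the original statements need an additional hypothesis, and we give counterexamples showing that it cannot be omitted.

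## 1. Introduction

Many first-order methods work by accumulating linear lower bounds on the objective, adding a regularizer, and minimizing the sum. Their convergence rates differ widely, and it is natural to ask how little is needed to prove all of these rates together.

Diakonikolas and Orecchia [2] give one answer. They construct an approximate duality gap, control it in continuous time, and compute the error caused by discretization. Their main result is the resulting family of bounds for the methods they label (MD), (CMD), (MP), (AMD), (GD), (ASC), and (FW). The proof uses convex conjugates, Danskin's theorem, two properties of the Bregman divergence of a conjugate, six propositions on discretization errors, and separate estimates of the initial gaps.

Our argument replaces these tools with the following observation. Suppose that a method minimizes $M_0,M_1,\dots,M_k$ at points $v_0,v_1,\dots,v_k$. Append the comparison point $u$ to this list as $v_{k+1}$. The differences $M_{i+1}(v_{i+1})-M_i(v_i)$ telescope, and by strong convexity each contains a positive multiple of $\|v_{i+1}-v_i\|^2$. This square absorbs the Lipschitz term in dual averaging, the smoothness term in the gradient methods, and the prediction error in mirror prox.

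We analyze the methods of [2] with their original step sizes, over the same general feasible sets and norms. Three statements of [2] are false as printed:

- The bounds for (CMD) and (FW) fail for an arbitrary starting point. We prove them with the missing initial term, and recover the printed bounds under the customary initializations.
- The bound for (ASC) fails for the $\ell_1$ norm. We prove it for Euclidean norms, which the proof in [2] tacitly requires.

The counterexamples are in Appendix A and play no role in the proofs.

### 1.1. Related Work

Several unified analyses are available. Tseng [20] treats the variants of acceleration together. Bansal and Gupta [1] choose a potential function for each method. Gutman and Peña [4] use a perturbed Fenchel duality inequality, and Juditsky, Kwon, and Moulines [10] use conjugates and generalized Bregman divergences. Wang, Abernethy, and Levy [21] pass to a zero-sum game and combine the regret bounds of two players. Joulani et al. [9] combine an online-to-batch conversion with optimistic online learning. The closest framework is that of Ito and Fukuda [6] and Ito [5]. It also avoids duality, working instead with axioms for auxiliary functions and inductive relations for each class of methods.

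Our ingredients are known. Lemma 2.1 is the be-the-leader inequality [11] with the strong convexity term retained. Forms of it appear in McMahan [12], in Orabona [18, Lemma 7.1], and as the forward regret bound of Joulani, György, and Szepesvári [8]. Its use for dual averaging [16, 22] is standard. Our treatment of mirror prox [13, 15] draws on the view of its first step as a prediction [19], and on the absorption of predictions into the regularizer [8]. The comparison point in Proposition 4.3 is Nesterov's [14], and the Frank-Wolfe recursion is the usual one [7, 17].

The simplification we claim concerns the family of bounds as a whole. If the lemma is stated for an arbitrary list of strongly convex functions, it applies to the methods directly, with no gap, game, conversion theorem, or axiom system in between. For the accelerated bound taken alone, the gain over [14] is small. We use the same elementary inequalities, and save only the induction with its separate base case and the change of variables under a minimum.

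### 1.2. Notation

The set $X\subseteq\mathbb R^n$ is closed and convex. The norm $\|\cdot\|$ is arbitrary unless stated otherwise, and $\|\cdot\|_*$ is its dual. All minimizations are over $X$. As in [2], the minimizers that a method calls for are assumed to exist. Ties may be broken arbitrarily.

The function $f$ is convex and differentiable. Its linearization at the query point $x_i$ is
$$\ell_i(u)=f(x_i)+\langle\nabla f(x_i),u-x_i\rangle\le f(u).$$
A composite objective is written $\bar f=f+\psi$, with $\psi:X\to\mathbb R$ convex. We state bounds against an arbitrary $u\in X$. Those of [2] are the case where $u$ is a minimizer $x^*$.

For weights $a_i>0$, let $A_i=a_0+\dots+a_i$ and $A_{-1}=0$. Terms multiplied by $A_{-1}$ are omitted. The regularizer is
$$\phi(u)=h(u)-h(x_0)-\langle\nabla h(x_0),u-x_0\rangle,$$
where $h$ is differentiable and $\sigma$-strongly convex. We use only that $\phi$ is $\sigma$-strongly convex and that $\phi\ge\phi(x_0)=0$.

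The point written $\nabla\phi^*(\mathbf z^{(i)})$ in [2] is the minimizer of $\phi+\sum_{j\le i}a_j\ell_j$. Here $\mathbf z^{(0)}=-a_0\nabla f(x_0)$, as in the definition of $\mathbf z$ and the proofs in [2]. Some of the algorithm displays there misprint this value.

### 1.3. Preliminaries

A function $M$ is *$\sigma$-strongly convex*, for $\sigma\ge0$, if for all $u,v\in X$ and $t\in[0,1]$,
$$M((1-t)v+tu)\le(1-t)M(v)+tM(u)-\tfrac\sigma2t(1-t)\|u-v\|^2 .$$
For differentiable $M$, this is equivalent to $M(u)\ge M(v)+\langle\nabla M(v),u-v\rangle+\frac\sigma2\|u-v\|^2$. The parameters add when functions are added.

**Fact 1.1.** *If $v$ minimizes a $\sigma$-strongly convex function $M$, then $M(u)\ge M(v)+\frac\sigma2\|u-v\|^2$ for all $u\in X$.*

*Proof.* The left side of the defining inequality is at least $M(v)$. Subtract $M(v)$, divide by $t$, and let $t\downarrow0$. ∎

The function $f$ is *$L$-smooth* if $f(w)\le f(x)+\langle\nabla f(x),w-x\rangle+\frac L2\|w-x\|^2$ for all $x,w\in X$. The gradient step $\mathrm{Grad}(x)$ is a minimizer of the right side over $w$. Hence
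$$f(\mathrm{Grad}(x_i))\le\ell_i(w)+\tfrac L2\|w-x_i\|^2\qquad\text{for all }w\in X.\tag{1.1}$$

## 2. The Telescoping Inequality

**Lemma 2.1.** *Let $M_0,\dots,M_{k+1}:X\to\mathbb R$, with $M_0\ge0$. For $i\le k$, suppose that $M_i$ is $\sigma_i$-strongly convex and is minimized at $v_i$. Let $v_{k+1}=u$ be any point of $X$, and set*
$$S_i=(M_{i+1}-M_i)(v_{i+1})+\tfrac{\sigma_i}2\|v_{i+1}-v_i\|^2 .$$
*Then $\sum_{i=0}^kS_i\le M_{k+1}(u)$.*

*Proof.* By Fact 1.1, $\frac{\sigma_i}2\|v_{i+1}-v_i\|^2\le M_i(v_{i+1})-M_i(v_i)$. Thus $S_i\le M_{i+1}(v_{i+1})-M_i(v_i)$, and the sum telescopes. ∎

When the increments are weighted lower bounds on $f$, we have $M_{k+1}(u)\le\phi(u)+A_kf(u)$. To analyze a method, it then remains to bound $S_i$ from below.

## 3. First-Order Methods in Continuous Time

This section recovers the continuous-time bounds of [2]. Section 4 does not depend on it.

Let $\alpha_t$ be continuously differentiable, with $\alpha_0>0$ and $\dot\alpha_t>0$. Let $f$ be $\mu$-strongly convex, where $\mu=0$ is allowed. In this section, $\phi$ may be any nonnegative convex function. Put
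$$q_t=\ell_t+\psi+\tfrac\mu2\|\cdot-x_t\|^2\le\bar f,\qquad M_t=\phi+\int_0^tq_\tau\,d\alpha_\tau .$$
Let $v_t$ minimize $M_t$, and let $\bar v_t=\big(\alpha_0x_0+\int_0^tv_\tau\,d\alpha_\tau\big)/\alpha_t$. The dynamics of [2] are as follows.

| Dynamics | Query point | Output $\hat x_t$ | Setting |
|---|---|---|---|
| (CT-MD), (CT-CMD) | $x_t=v_t$ | $\bar v_t$ | $\mu=0$ |
| (CT-GD) | $x_t=v_t$ | $x_t$ | $\mu=0$, $\psi=0$, $X=\mathbb R^n$, $\phi=\frac\sigma2\Vert\cdot-x_0\Vert_2^2$ |
| (CT-AMD), (CT-ASC) | $x_t=\bar v_t$ | $x_t$ | $\psi=0$ |
| (CT-FW) | $x_t=\bar v_t$ | $x_t$ | $\mu=0$, $\phi=0$, and $v_t$ minimizes $q_t$ instead of $M_t$ |

As in [2], we take a trajectory as given, and $f$ is continuously differentiable in the last three rows. We assume that $\nabla f(x_t)$, $v_t$, and $\psi(v_t)$ are measurable and locally bounded. Except in (CT-FW), we also assume that $v_t$ and $\psi(v_t)$ are continuous.

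**Lemma 3.1.** *Each of these dynamics satisfies*
$$\bar f(\hat x_t)-\bar f(u)\le\frac{\alpha_0(\bar f(x_0)-\bar f(u))+\phi(u)}{\alpha_t}.$$

*Proof.* It suffices to show that
$$\alpha_t\bar f(\hat x_t)-\alpha_0\bar f(x_0)\le\int_0^tq_\tau(v_\tau)\,d\alpha_\tau\le\phi(u)+\int_0^tq_\tau(u)\,d\alpha_\tau.\tag{3.1}$$
The right inequality is immediate for (CT-FW). In the other cases, Lemma 2.1 applied along a partition $(t_i)$ of $[0,t]$ gives
$$\sum_i\int_{t_i}^{t_{i+1}}q_\tau(v_{t_{i+1}})\,d\alpha_\tau\le M_t(v_t)\le M_t(u).$$
As the mesh tends to zero, the integrand converges uniformly to $q_\tau(v_\tau)$.

For the left inequality, suppose first that $x_t=v_t$. Then $q_\tau(v_\tau)=\bar f(v_\tau)$, and Jensen's inequality applies. For (CT-GD), use instead that $f(x_t)$ is nonincreasing, since $\dot x_t=-\dot\alpha_t\nabla f(x_t)/\sigma$. If $x_t=\bar v_t$, then $\alpha_t\dot x_t=\dot\alpha_t(v_t-x_t)$, so $\frac d{dt}(\alpha_tf(x_t))=\dot\alpha_t\ell_t(v_t)$ almost everywhere. Integrate, and apply Jensen's inequality to $\psi$. ∎

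## 4. First-Order Methods in Discrete Time

### 4.1. Dual Averaging and Composite Dual Averaging

With a constant weight $a$, the composite method is
$$x_i=\operatorname*{argmin}\Big\{\phi+a\sum_{j<i}\ell_j+(i+1)a\psi\Big\}\quad(i\ge1),\qquad\hat x_k=\frac1{k+1}\sum_{i=0}^kx_i.\tag{CMD}$$
Dual averaging (MD) is the case $\psi=0$.

**Theorem 4.1.** *If $f$ is $L$-Lipschitz and $k\ge1$, then*
$$\bar f(\hat x_k)-\bar f(u)\le\frac{\phi(u)}{a(k+1)}+\frac{aL^2}{2\sigma}+\frac{\psi(x_0)-\psi(x_1)}{k+1}.$$
*In particular, if $x_0$ minimizes $\psi$ (as it always does for (MD)) and $a=\frac1L\sqrt{\frac{2\sigma\phi(x^*)}{k+1}}>0$, then*
$$\bar f(\hat x_k)-\bar f(x^*)\le\sqrt{\frac{2\phi(x^*)}\sigma}\,\frac L{\sqrt{k+1}}.$$

*Proof.* Let $M_0=\phi$, let $M_i$ be the function in braces for $1\le i\le k$, and let $M_{k+1}=M_k+a\ell_k$. Then $v_i=x_i$ for $i\le k$. With $r=\|v_{i+1}-x_i\|$, the part of $S_i$ not involving $\psi$ is
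$$a\ell_i(v_{i+1})+\tfrac\sigma2r^2\ge af(x_i)-aLr+\tfrac\sigma2r^2\ge af(x_i)-\frac{a^2L^2}{2\sigma}.$$
The parts involving $\psi$ add up to $a\psi(x_1)+a\sum_{i=1}^k\psi(x_i)$. Lemma 2.1 therefore gives
$$a\sum_{i=0}^k\bar f(x_i)+a(\psi(x_1)-\psi(x_0))-(k+1)\frac{a^2L^2}{2\sigma}\le\phi(u)+(k+1)a\bar f(u).$$
Divide by $(k+1)a$ and apply Jensen's inequality. ∎

The proof is unchanged if gradients are replaced by subgradients of dual norm at most $L$. The assumption that $x_0$ minimizes $\psi$ is customary; compare [3, 22].

### 4.2. Lazy Mirror Prox

Let $F:X\to\mathbb R^n$ be a monotone operator with $\|F(x)-F(y)\|_*\le L\|x-y\|$. Put $N_i=\phi+a\sum_{j=1}^i\langle F(x_j),\cdot-x_j\rangle$. The method is
$$\tilde x_{i-1}=\operatorname*{argmin}N_{i-1},\qquad x_i=\operatorname*{argmin}\{N_{i-1}+a\langle F(\tilde x_{i-1}),\cdot\rangle\},\qquad\hat x_k=\frac1k\sum_{i=1}^kx_i.\tag{MP}$$
The sums start at $1$ because the analysis of this method in [2] sets $a_0=0$.

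**Theorem 4.2.** *If $a=\sigma/L$, then $\langle F(u),\hat x_k-u\rangle\le\dfrac{L\phi(u)}{\sigma k}$ for all $k\ge1$.*

*Proof.* Let $N_{i-1/2}=N_{i-1}+a\langle F(\tilde x_{i-1}),\cdot-x_i\rangle$, which is minimized at $x_i$. Apply Lemma 2.1 to the functions $N_0,N_{1/2},N_1,\dots,N_k$ and the points $\tilde x_0,x_1,\tilde x_1,\dots,x_k,u$. Let $v$ be the point following $x_i$, and put $r=\|x_i-\tilde x_{i-1}\|$ and $s=\|v-x_i\|$. The two summands from iteration $i$ total
$$\tfrac\sigma2r^2+a\langle F(x_i)-F(\tilde x_{i-1}),v-x_i\rangle+\tfrac\sigma2s^2\ge\tfrac\sigma2(r-s)^2\ge0.$$
Hence $N_k(u)\ge0$, that is, $a\sum_{i=1}^k\langle F(x_i),x_i-u\rangle\le\phi(u)$. By monotonicity, each inner product is at least $\langle F(u),x_i-u\rangle$. ∎

*Remark.* Suppose that $F=(\nabla_p\Phi,-\nabla_z\Phi)$ for a convex-concave function $\Phi(p,z)$. Write $x_i=(p_i,z_i)$ and $u=(p,z)$. Then $\langle F(x_i),x_i-u\rangle\ge\Phi(p_i,z)-\Phi(p,z_i)$, so Jensen's inequality gives the same bound for $\Phi(\hat p_k,z)-\Phi(p,\hat z_k)$. In continuous time, the right inequality of (3.1), with $q_\tau=\langle F(x_\tau),\cdot-x_\tau\rangle$ and $x_\tau=v_\tau$, reads $\int_0^t\langle F(x_\tau),x_\tau-u\rangle\,d\alpha_\tau\le\phi(u)$. The operator and saddle-point bounds for (CT-MD) follow by the same averaging, with weight $\alpha_0$ on $x_0$.

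### 4.3. Accelerated Smooth Minimization

Both accelerated methods of [2] have the following form, for suitable functions $M_i$:
$$v_i=\operatorname*{argmin}M_i,\qquad x_i=\frac{A_{i-1}\hat x_{i-1}+a_iv_i}{A_i},\qquad\hat x_i=\mathrm{Grad}(x_i)\qquad(i\ge0).\tag{4.1}$$

**Proposition 4.3.** *Let $f$ be $L$-smooth and $M_0\ge0$. For $i\le k$, suppose that $M_i$ is $\sigma_i$-strongly convex, $M_{i+1}-M_i\ge a_i\ell_i$, and $La_i^2/A_i\le\sigma_i$. Then $A_kf(\hat x_k)\le M_{k+1}(u)$.*

*Proof.* Put $v_{k+1}=u$, as in Lemma 2.1. For $0\le i\le k$, apply (1.1) at $w=(A_{i-1}\hat x_{i-1}+a_iv_{i+1})/A_i\in X$. Since $\ell_i$ is affine and $\ell_i\le f$,
$$A_if(\hat x_i)\le A_{i-1}\ell_i(\hat x_{i-1})+a_i\ell_i(v_{i+1})+\frac{La_i^2}{2A_i}\|v_{i+1}-v_i\|^2\le A_{i-1}f(\hat x_{i-1})+S_i.$$
Sum over $i$ and apply Lemma 2.1. ∎

The method (AMD) is (4.1) with $M_i=\phi+\sum_{j<i}a_j\ell_j$.

**Theorem 4.4.** *If $f$ is $L$-smooth and $a_i=\frac\sigma L\cdot\frac{i+1}2$, then for all $k\ge0$, (AMD) satisfies*
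$$f(\hat x_k)-f(u)\le\frac{4L}\sigma\cdot\frac{\phi(u)}{(k+1)(k+2)}.$$

*Proof.* Here $A_i=\frac{\sigma(i+1)(i+2)}{4L}$, so $La_i^2/A_i=\sigma\frac{i+1}{i+2}\le\sigma$. Proposition 4.3 gives $A_kf(\hat x_k)\le M_{k+1}(u)\le\phi(u)+A_kf(u)$. ∎

### 4.4. Gradient Descent

Let $X=\mathbb R^n$ with the norm $\|\cdot\|_2$. The method (GD) is $x_{i+1}=x_i-\nabla f(x_i)/L=\mathrm{Grad}(x_i)$.

**Theorem 4.5.** *If $f$ is $L$-smooth, then $f(x_{k+1})-f(u)\le\dfrac{L\|u-x_0\|^2}{2(k+1)}$ for all $k\ge0$.*

*Proof.* The function $M_i=\frac L2\|\cdot-x_0\|^2+\sum_{j<i}\ell_j$ is $L$-strongly convex and is minimized at $x_i$. Inequality (1.1) at $w=v_{i+1}$ gives $S_i\ge f(x_{i+1})$, and at $w=x_i$ it gives $f(x_{i+1})\le f(x_i)$. By Lemma 2.1,
$$(k+1)f(x_{k+1})\le M_{k+1}(u)\le\tfrac L2\|u-x_0\|^2+(k+1)f(u).\qquad∎$$

### 4.5. Accelerated Smooth and Strongly Convex Minimization

Let $f$ be $L$-smooth and $\mu$-strongly convex with $\mu>0$. Put $\kappa=L/\mu$, and take $\sigma=L-\mu$ and $a_0=1$. The method (ASC) is (4.1) with
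$$M_0=\phi+\tfrac\mu2\|\cdot-x_0\|^2,\qquad M_i=\phi+\sum_{j<i}a_j\Big(\ell_j+\tfrac\mu2\|\cdot-x_j\|^2\Big)\quad(i\ge1).$$

**Theorem 4.6.** *Suppose that the norm is induced by an inner product, and that $a_i/A_i=\theta:=\frac{\sqrt{4\kappa+1}-1}{2\kappa}$ for $i\ge1$. Then $f(\hat x_k)-f(u)\le(1-\theta)^k\phi(u)$ for all $k\ge0$.*

*Proof.* For such a norm, $\frac12\|\cdot-x_j\|^2$ is $1$-strongly convex. We may therefore take $\sigma_0=L=La_0^2/A_0$, and $\sigma_i=\mu A_{i-1}$ for $i\ge1$. Since $\kappa\theta^2=1-\theta$,
$$La_i^2/A_i=L\theta^2A_i=\mu(1-\theta)A_i=\sigma_i\qquad(i\ge1).$$
Proposition 4.3 and the strong convexity of $f$ give $A_kf(\hat x_k)\le\phi(u)+A_kf(u)$. Finally, $A_k=(1-\theta)^{-k}$. ∎

*Remark.* The same proposition gives the sharper unconstrained bound of [2, Appendix C], where $\kappa>1$ and $\phi=\frac{L-\mu}2\|\cdot-x_0\|_2^2$. That variant uses
$$M_i=\phi+\sum_{j<i}a_j\ell_j+\sum_{j\le i}a_j\tfrac\mu2\|\cdot-x_j\|^2,$$
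so that (4.1) becomes a linear equation for $x_i$. Now $\sigma_0=L$ and $\sigma_i\ge\mu A_i$, which permits $\theta=1/\sqrt\kappa$. Taking $M_{k+1}=M_k+a_k\ell_k$ as the last function gives $f(\hat x_k)-f(u)\le(1-1/\sqrt\kappa)^k\phi(u)$.

### 4.6. Frank-Wolfe Method

This method minimizes each lower bound separately, so Lemma 2.1 is not needed:
$$s_{i-1}=\operatorname*{argmin}\{\ell_{i-1}+\psi\},\qquad x_i=\frac{A_{i-1}x_{i-1}+a_is_{i-1}}{A_i}\qquad(i\ge1).\tag{FW}$$

**Theorem 4.7.** *Let $X$ have diameter $D$, and suppose that $\|\nabla f(x)-\nabla f(y)\|_*\le L_\nu\|x-y\|^\nu$ on $X$, where $\nu\in(0,1]$. Put $E_i=L_\nu D^{1+\nu}a_i^{1+\nu}/A_i^\nu$. Then*
$$A_k(\bar f(x_k)-\bar f(u))\le a_0(\bar f(x_0)-\bar f(u))+\sum_{i=1}^kE_i.$$
*If $x_0$ is itself produced by (FW) from some $x_{-1}\in X$, so that $x_0=s_{-1}$, then $\bar f(x_k)-\bar f(u)\le\frac1{A_k}\sum_{i=0}^kE_i$. For $a_i=i+1$, this is at most $2^{1+\nu}L_\nu D^{1+\nu}/(k+1)^\nu$.*

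*Proof.* By convexity and $\|x_i-x_{i-1}\|\le a_iD/A_i$,
$$f(x_i)-\ell_{i-1}(x_i)\le\langle\nabla f(x_i)-\nabla f(x_{i-1}),x_i-x_{i-1}\rangle\le E_i/A_i.$$
The function $q=\ell_{i-1}+\psi$ is convex, lies below $\bar f$, and is minimized at $s_{i-1}$. Hence
$$A_i\bar f(x_i)\le A_{i-1}q(x_{i-1})+a_iq(s_{i-1})+E_i\le A_{i-1}\bar f(x_{i-1})+a_i\bar f(u)+E_i.$$
Sum from $i=1$ for the first claim and from $i=0$ for the second. If $a_i=i+1$, then $a_i^{1+\nu}/A_i^\nu\le2^\nu(k+1)^{1-\nu}$ for $i\le k$, and $A_k\ge(k+1)^2/2$. ∎

## 5. Conclusion

The convergence bounds of [2] follow from quadratic growth at a minimizer, a telescoping sum, and one estimate for each method. Because Lemma 2.1 places no condition on the increments $M_{i+1}-M_i$, composite terms, predictions, and additional curvature need no separate theory. The argument also locates the one step of (ASC) that depends on the norm, namely the strong convexity of $\|\cdot-x_j\|^2$. It would be interesting to know which lower models can take its place in other norms.

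## Appendix A. The Additional Hypotheses Cannot Be Omitted

**The starting point of (CMD).** Let $X=[0,1]$, $f=0$, $L=1$, $\psi(x)=Cx$, $x_0=1$, and $\phi(x)=\frac12(x-1)^2$. Then $\hat x_k\ge1/(k+1)$, so the error is at least $C/(k+1)$. The bound printed in [2] is $1/\sqrt{k+1}$, which fails for $C>\sqrt{k+1}$.

**The starting point of (FW).** Let $X=[0,1]$, $f(x)=x$, $\psi=0$, and $x_0=1$. The error is $x_k=a_0/A_k>0$. The printed bound is proportional to $L_\nu$, which here may be taken arbitrarily small.

**The norm in (ASC).** Write $u(c)$ for the $c$-th coordinate of $u\in\mathbb R^n$. Take the $\ell_1$ norm and
$$X=\{u:u(c)\le c\text{ for all }c\},\qquad x_0=(1,2,\dots,n),\qquad f(u)=\tfrac12\|u\|_2^2 .$$
Then $L=1$, $\mu=1/n$, and $x^*=0$. Let
$$h(u)=\phi(u)=\frac{n^2}2\Big(\sum_c(c-u(c))\Big)^2+\frac n2\|u-x_0\|_2^2 .$$
This function is $1$-strongly convex in $\ell_1$, hence $(L-\mu)$-strongly convex, and $\phi(x^*)\le n^6$. On $X$, the inner sum equals $\|u-x_0\|_1$.

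Call a coordinate $c$ *untouched at time $i$* if $x_j(c)=c$ for all $j\le i$. We claim that each of $\hat x_i$ and $v=v_{i+1}$ differs from $x_0$ in at most one untouched coordinate. In a coordinate where it differs, the constraint is inactive and the function being minimized has a partial derivative, which must vanish.

For $\hat x_i$, this condition reads $c=\|\hat x_i-x_i\|_1$, which determines $c$. For $v$, with $\delta=c-v(c)>0$, it reads
$$A_ic=\tau+n\delta,\qquad\text{where }\ \tau=n^2\|v-x_0\|_1+\mu\sum_{j\le i}a_j\|v-x_j\|_1 .$$
Thus $n^2\delta\le\tau<A_in$, and so $0<n\delta<A_i$. It follows that $c$ lies in the interval $(\tau/A_i,\tau/A_i+1)$. This interval does not depend on $c$ and contains at most one integer, which proves the claim.

Since $x_{i+1}$ is a convex combination of $\hat x_i$ and $v_{i+1}$, at least $n-2k$ coordinates are untouched at time $k$. If $n=2k+2$, then $\hat x_k(c)=c$ for some $c$, and so $f(\hat x_k)-f(x^*)\ge\frac12$. On the other hand, $\theta\ge1/(2\sqrt n)$, so the printed bound is at most $n^6e^{-k/(2\sqrt n)}$. This tends to $0$ as $k\to\infty$, so the bound fails for large $k$.
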